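# A short proof of exact low-rank matrix recovery by transformed Schatten-1 minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The transformed Schatten-1 (TS1) penalty is a nonconvex substitute for the rank, with a parameter $a>0$. The main theorem of Wang, Hu, Luo, Wang, Wang and Chen states that, under a restricted isometry condition and for large $a$, TS1 minimization and rank minimization have the same solution. Existing arguments decompose the recovery error, and so need an inequality for the penalty of a sum of matrices. This paper decomposes the competing matrix instead. The penalty then enters only through a scalar tangent line, and the only singular value inequality needed is a classical one for the Frobenius norm, which is proved here in a few lines. The proof is self-contained, covers every $a>0$, and works under a weaker hypothesis than that of the original theorem.

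**Keywords** Low-rank matrix recovery · Transformed Schatten-1 penalty · Restricted isometry property · Exact recovery

## 1 Introduction

Low-rank matrix recovery asks for a matrix of least rank that agrees with given linear measurements. For a linear map $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^d$ and $b\in\mathbb R^d$, the problem is

$$\min_{X\in\mathbb R^{m\times n}} \operatorname{rank}(X)\quad \text{s.t.}\quad \mathcal A(X)=b. \tag{1}$$

We take $m\le n$ without loss of generality. Singular values are written $\sigma_1(X)\ge\dots\ge\sigma_m(X)$, with $\sigma_i(X)=0$ for $i>m$.

Problem (1) is NP-hard in general. Recht, Fazel and Parrilo [1] showed that, under a restricted isometry property (RIP), it can be solved by minimizing the nuclear norm. Nonconvex penalties follow the rank more closely. One of them is the TS1 penalty of Zhang, Yin and Xin [2],

$$T(X)=\sum_{i=1}^m\rho_a(\sigma_i(X)),\qquad \rho_a(t)=\frac{(a+1)t}{a+t},\qquad a>0. \tag{2}$$

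It leads to the constrained problem

$$\min_{X\in\mathbb R^{m\times n}} T(X)\quad \text{s.t.}\quad \mathcal A(X)=b \tag{3}$$

and to the regularized problem

$$\min_{X\in\mathbb R^{m\times n}} \tfrac12\|\mathcal A(X)-b\|_2^2+\lambda T(X),\qquad \lambda>0. \tag{4}$$

Let $X_0$ solve (1), let $K=\operatorname{rank}(X_0)$, and let $\delta_r$ denote the restricted isometry constants of $\mathcal A$ (Definition 2 below). The main theorem of Wang et al. [3, Theorem 3] assumes that

$$\delta_P+\frac{P}{2K}\,\delta_{2K+P}<\frac{P}{2K}-1 \tag{5}$$

for some integer $P>2K$. It concludes that there is $a^*>0$ such that, for all $a>a^*$, the minimizer of (3) is $X_0$.

This paper gives a simpler proof of that theorem. Its contributions are the following.

1. The proof works with the singular value decomposition (SVD) of a competitor to $X_0$. It needs no subadditivity or perturbation inequality for $T$, no null space property, and no rescaling.
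2. It gives the conclusion for every $a>0$, with $P/K$ in place of $P/(2K)$ in (5).
3. The same estimate bounds the distance from $X_0$ to the minimizers of (4).

Section 2 reviews the earlier proofs and proves the one classical inequality that we use. Section 3 proves the theorem, and Sect. 4 concludes.

## 2 Background

### 2.1 Earlier recovery proofs

Let $X_1$ be feasible with $T(X_1)\le T(X_0)$. The earlier arguments known to us all study the error $R=X_1-X_0$, in one of two ways.

The first is that of [3], which follows Zhang and Xin [4] and Cui, Peng and Li [5]. It writes $R=R_0+R_c$ and derives $T(R_c)\le T(R_0)$ from the decomposition lemma of [1] and the subadditivity of $T$ on matrices. It then rescales the matrices to compare $T$ with the Frobenius norm in both directions. This comparison loses a factor $a/(a+1)$, which is the origin of $a^*$. As printed, the argument cites a scalar inequality for the matrix subadditivity. It also uses $T(R_c)\le T(R_0)$ after rescaling, which needs justification because $T$ is not homogeneous.

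The second way goes through null space properties. The RIP gives the null space property for the nuclear norm. A comparison in the style of Gribonval and Nielsen [6] transfers it to a concave $f\ge 0$ with $f(0)=0$. Recovery then follows from the concave Mirsky inequality

$$\sum_i\big|f(\sigma_i(A))-f(\sigma_i(B))\big|\le\sum_i f(\sigma_i(A-B)).$$

Oymak et al. [7] conjectured this inequality for $f(t)=t^p$. For its proof see Yue and So [8], Audenaert [9], and the short argument of Foucart [10]. At the cost of a factor two in the rank, it can be replaced by Uchiyama's subadditivity theorem together with Weyl's inequalities, as is done for $t^p$ in [7, Sect. VI]. Malek-Mohammadi et al. [11] give null space conditions for a class of penalties that includes (2) up to a constant factor. Recovery for every $a>0$ can therefore already be assembled from the literature, even under the sharp RIP conditions of Cai and Zhang [12]. What we offer is a simpler proof, not a better RIP threshold.

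Both ways need a theorem on concave functions of the singular values of a sum, in addition to a scalar comparison and an RIP estimate. Our proof removes that theorem. Its ingredients are familiar:

- The partition into blocks is due to Candès, Romberg and Tao [13], and was carried over to matrices in [1].
- Tangent lines with ordered slopes underlie reweighted algorithms [14]. Lemma 2 uses them for a comparison of the kind found in [6].
- Passing from matrices to vectors by a singular value inequality is the theme of [7].

The step that we have not seen elsewhere is to truncate $X_1$ itself and compare the truncation with $X_0$.

### 2.2 A classical inequality

The following is the Frobenius case of Mirsky's inequality [15], and is a restatement of von Neumann's trace inequality. We include the standard proof.

**Lemma 1** *For all $A,B\in\mathbb R^{m\times n}$,*

$$\sum_i\big(\sigma_i(A)-\sigma_i(B)\big)^2\le\|A-B\|_F^2 .$$

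*Proof* Rewrite an SVD $A=\sum_i\sigma_i(A)p_iq_i^T$ as $A=\sum_k\alpha_kE_k$, where $\alpha_k=\sigma_k(A)-\sigma_{k+1}(A)\ge0$ and $E_k=\sum_{i\le k}p_iq_i^T$. Write $B=\sum_l\beta_lF_l$ in the same way. Since $F_l$ has operator norm one, $\langle E_k,F_l\rangle=\sum_{i\le k}p_i^TF_lq_i\le k$. By symmetry, $\langle E_k,F_l\rangle\le l$. Hence

$$\langle A,B\rangle\le\sum_{k,l}\alpha_k\beta_l\min(k,l)=\sum_i\Big(\sum_{k\ge i}\alpha_k\Big)\Big(\sum_{l\ge i}\beta_l\Big)=\sum_i\sigma_i(A)\sigma_i(B).$$

Expanding the squares gives the claim. □

## 3 Equivalence of the minimizers of problem (1) and problem (3)

Fix any $a>0$, and let $X_0$ be a minimizer of (1), of rank $K$. If $K=0$, then $X_0=0$ is the only zero of $T$ and there is nothing to prove, so we assume $K\ge1$. Let $X_1\in\mathbb R^{m\times n}$, and put

$$x_i=\sigma_i(X_0),\qquad y_i=\sigma_i(X_1).$$

We cut $X_1$ into a head and blocks of length $P$.

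**Definition 1** Let $X_1=\sum_i y_iu_iv_i^T$ be an SVD and let $P\ge1$ be an integer. For $j\ge0$ let $I_j=\{K+jP+1,\dots,K+(j+1)P\}$. Omitting terms with $i>m$, write

$$X_1=H+\sum_{j\ge1}B_j,\qquad H=\sum_{i\le K+P}y_iu_iv_i^T,\qquad B_j=\sum_{i\in I_j}y_iu_iv_i^T .$$

Thus $\operatorname{rank}(H-X_0)\le 2K+P$ and $\operatorname{rank}(B_j)\le P$. The next lemma contains all that we need to know about the penalty.

**Lemma 2** *If $T(X_1)\le T(X_0)$, then*

$$\sum_{j\ge1}\|B_j\|_F\le\sqrt{K/P}\;\|H-X_0\|_F. \tag{6}$$

*Proof* The slopes $w_i=\rho_a'(y_i)=a(a+1)/(a+y_i)^2$ satisfy $0<w_1\le\dots\le w_m$. The concave function $\rho_a$ lies below its tangent lines, and $x_i=0$ for $i>K$. Therefore

$$0\le T(X_0)-T(X_1)\le\sum_{i=1}^m w_i(x_i-y_i)\le w_K\Big(\sum_{i\le K}|x_i-y_i|-\sum_{i>K}y_i\Big). \tag{7}$$

For $j\ge1$, each $y_i$ with $i\in I_j$ is at most the mean of the values indexed by $I_{j-1}$. So $\|B_j\|_F\le P^{-1/2}\sum_{i\in I_{j-1}}y_i$. Summing over $j$ and using (7), we get

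$$\sqrt P\sum_{j\ge1}\|B_j\|_F\le\sum_{i>K}y_i\le\sum_{i\le K}|x_i-y_i|\le\sqrt K\,\|H-X_0\|_F .$$

The last step is the Cauchy–Schwarz inequality followed by Lemma 1, since $y_i=\sigma_i(H)$ for $i\le K$. □

The measurements supply an inequality in the opposite direction.

**Definition 2** (see [1]) For an integer $r\ge1$, the restricted isometry constant $\delta_r$ is the least $\delta\ge0$ such that

$$(1-\delta)\|X\|_F^2\le\|\mathcal A(X)\|_2^2\le(1+\delta)\|X\|_F^2\qquad\text{whenever }\operatorname{rank}(X)\le r .$$

**Theorem 1** *Suppose that some integer $P\ge1$ satisfies*

$$K(1+\delta_P)<P(1-\delta_{2K+P}). \tag{8}$$

*Then, for every $a>0$, the matrix $X_0$ is the unique minimizer of problem (3). In particular, this holds under condition (5).*

*Proof* Let $\mathcal A(X_1)=b$ and $T(X_1)\le T(X_0)$. We must show that $X_1=X_0$. Since $\mathcal A(H-X_0)=-\sum_{j\ge1}\mathcal A(B_j)$, Definition 2 and Lemma 2 give

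$$
\begin{aligned}
\sqrt{1-\delta_{2K+P}}\;\|H-X_0\|_F&\le\|\mathcal A(H-X_0)\|_2\\
&\le\sqrt{1+\delta_P}\,\sum_{j\ge1}\|B_j\|_F\le\sqrt{\frac{K(1+\delta_P)}{P}}\;\|H-X_0\|_F .
\end{aligned}\tag{9}
$$

By (8), this forces $H=X_0$. By (6), every $B_j$ then vanishes, so $X_1=X_0$.

Finally, (5) rearranges to $2K(1+\delta_P)<P(1-\delta_{2K+P})$, which implies (8). □

**Remark 1** Theorem 1 contains [3, Theorem 3], and any $a^*>0$ will do. For $P=3K$, condition (8) reads $\delta_{3K}+3\delta_{5K}<2$, which holds if $\delta_{5K}<1/2$. The corresponding bound from (5) is $\delta_{5K}<1/5$. The proof also applies unchanged when $\rho_a$ is replaced by any concave function on $[0,\infty)$ with a finite positive derivative.

Lemma 2 does not require $X_1$ to be feasible, so it also applies to problem (4). Under (8), this gives a rate for the convergence as $\lambda\to0$ that is considered in [3, Theorem 4].

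**Theorem 2** *Assume (8), and let $\gamma=\sqrt{1-\delta_{2K+P}}-\sqrt{K(1+\delta_P)/P}>0$. For all $a,\lambda>0$, every minimizer $X_\lambda$ of problem (4) satisfies*

$$\|X_\lambda-X_0\|_F\le\frac{1+\sqrt{K/P}}{\gamma}\,\sqrt{2\lambda T(X_0)} .$$

*Proof* Take $X_1=X_\lambda$ and $\varepsilon=\|\mathcal A(X_1)-b\|_2$. Comparison with $X_0$ gives $\varepsilon^2/2+\lambda T(X_1)\le\lambda T(X_0)$. Hence $T(X_1)\le T(X_0)$ and $\varepsilon\le\sqrt{2\lambda T(X_0)}$. Now (9) holds with $\varepsilon$ added to both expressions in its second line, so $\gamma\|H-X_0\|_F\le\varepsilon$. By (6) and the triangle inequality, $\|X_1-X_0\|_F\le(1+\sqrt{K/P})\|H-X_0\|_F$, and the bound follows. □

## 4 Conclusion and future work

Exact recovery by TS1 minimization follows from two estimates on the SVD of a competing matrix. Concavity bounds its tail by the distance from its head to $X_0$, and the RIP bounds that distance by the tail. Under (8), both quantities must vanish. The penalty is evaluated only at $X_0$ and at the competitor, which is why neither matrix subadditivity nor a restriction on $a$ is needed.

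Condition (8) is not sharp. It would be interesting to know whether the same truncation can reach the thresholds of [12] without the concave Mirsky inequality.
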